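# A sharp step-size threshold for acceleration by search directions in hyperplane projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei, Shabani and Breuß combine subspace directions with the projection step of Solodov and Svaiter to solve monotone $L$-Lipschitz equations. Their rates are the same for all directions that pass an angle and a scaling test. We determine how many iterations the directions can save, even when they are chosen with full knowledge of the operator. Let the trial step size be at most $M/L$, and count the iterations needed, from the worst starting point, to halve the distance to the solution set. Among affine monotone operators on which the extragradient method needs at least $T$ iterations, the least possible count is of order
$$(1-M)T+\sqrt T\quad (M\le1),\qquad \frac{\log(1+(M-1)\sqrt T)}{M-1}\quad (M>1),$$
uniformly for $M$ in compact subsets of $(0,\infty)$. For fixed $M$, the order is thus $T$, $\sqrt T$ or $\log T$ according as $M<1$, $M=1$ or $M>1$. The first and last orders remain optimal among all monotone Lipschitz operators. The bounds are attained on convex–concave quadratic games in four variables, under any prescribed angle condition, provided that the line-search parameter is small enough.

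## 1 Introduction

The saddle points of a smooth convex–concave function $\Phi(x',x'')$ are the zeros of the monotone operator $E=(\nabla_{x'}\Phi,-\nabla_{x''}\Phi)$. We consider the general equation
$$E(x)=0,\qquad x\in\mathbb R^n,$$
where $E\not\equiv0$ is monotone and $L$-Lipschitz and has a nonempty solution set $X^*$.

The method of Solodov and Svaiter [9] picks a trial point along a search direction and projects the iterate onto a separating hyperplane through that point. Kimiaei, Shabani and Breuß [4] equip it with directions of conjugate-gradient type, with the aim of improving its behavior on ill-conditioned problems. They prove a best-iterate residual rate $O(\ell^{-1/2})$. Under an error bound with modulus $\vartheta$, their analysis guarantees at best $O(\kappa^2)$ iterations per halving of the distance to $X^*$, where $\kappa=L/\vartheta$.

The extragradient method (EG) [6] has the same guarantees. A slow rotation of the plane shows that no direction improves them on all operators (see Remark 1). This leaves the question behind the subspace approach: *is there any operator on which admissible directions are much faster than EG, and how much faster can they be?* Three lines of earlier work are relevant.

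**(i) Upper bounds for projection methods.** Ou and Li [7] give a common convergence analysis for several line searches. Yoon et al. [13] treat the residual direction under the condition $\|E(\bar x)-E(x)\|\le M\|E(x)\|$ on the trial point $\bar x$, with $M\le1$. Like [4], these works do not limit what other directions could achieve.

**(ii) Lower bounds and acceleration.** The lower bounds in [3, 14] select a hard operator for a class of methods. Anchoring attains the optimal worst-case rate [14], and power-law step sizes accelerate EG on biaffine problems [12]. Our lower bounds apply to each operator separately, and our acceleration uses a constant trial step size.

**(iii) Rates for a given operator.** Azizian et al. [1] and Wang and Chizat [10] study the local rates of fixed methods through the spectrum of the Jacobian. Such an analysis does not cover directions that change freely at each iteration.

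We use two known ideas. One is the comparison of discrete trajectories with the monotone flow and with proximal sequences, as in Kobayashi [5] (see also [8]). The other is the passage from resolvent bounds to decay, as in Wei's quantitative Gearhart–Prüss theorem [11].

## 2 Our contribution

For $M,T>0$, define
$$
\Psi(M,T):=\begin{cases}(1-M)T+\sqrt T,& M\le1,\\[1mm] \dfrac{\log(1+(M-1)\sqrt T)}{M-1},& M>1.\end{cases}
$$
This function is increasing in $T$, is at most $2T$ for $T\ge1$, and satisfies $\Psi(M,tT)\le t\Psi(M,T)$ for $t\ge1$. Below, $M/L$ bounds the trial step size and $T$ is the halving time of EG. All counts refer to the worst starting point.

(i) **Lower bounds for every monotone Lipschitz operator.** If $M<1$, no choice of directions gains more than a factor $O((1-M)^{-2})$ over EG (Theorem 1). This covers the whole fixed-step method of [4], and its line-search method with the reported value $M=0.48$. For fixed $M>1$, order $\log T$ iterations are necessary.

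(ii) **A sharp lower bound for every affine monotone operator.** Order $\Psi(M,T)$ iterations are necessary (Theorem 2). The constants do not depend on the dimension, and the matrix need not be normal.

(iii) **A matching construction.** Take any monotone Lipschitz equation with a global error bound and append two decoupled linear equations. If the line-search parameter is small enough, then directions that pass all the tests of [4] halve the distance in $O(\Psi(M,\kappa^2))$ iterations (Theorem 3). The count $\kappa^2$ becomes $\kappa$ at $M=1$ and $\log\kappa$ for $M>1$. The directions use a resolvent of the original operator, so this is a bound on iterations and not on residual evaluations.

Corollary 1 combines these results. For fixed $M$, the least possible count has the following order.

| | affine monotone operators | all monotone Lipschitz operators |
|---|---|---|
| $M<1$ | $T$ | $T$ |
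| $M=1$ | $\sqrt T$ | between $\log^2T$ and $\sqrt T$ |
| $M>1$ | $\log T$ | $\log T$ |

We do not determine the exact order for nonlinear operators at $M=1$.

## 3 The projection framework

### 3.1 Runs

Write $D(x):=\operatorname{dist}(x,X^*)$ and $\mu:=M/L$. Given an iterate $x_\ell$ and a trial displacement $s_\ell$, put
$$v_\ell:=E(x_\ell),\qquad \bar x_\ell:=x_\ell+s_\ell,\qquad w_\ell:=E(\bar x_\ell).$$
The projection step is
$$x_{\ell+1}:=x_\ell-\lambda_\ell w_\ell,\qquad \lambda_\ell:=-\langle s_\ell,w_\ell\rangle/\|w_\ell\|^2 .\tag{1}$$
An **$M$-run** is any sequence generated by (1) with
$$\|s_\ell\|\le\mu\|v_\ell\|,\qquad \langle s_\ell,w_\ell\rangle<0 .\tag{2}$$
The vector $\bar x_\ell-x_{\ell+1}=s_\ell+\lambda_\ell w_\ell$ is orthogonal to $w_\ell$. Hence
$$\|x_{\ell+1}-x_\ell\|\le\|s_\ell\|,\qquad \|x_{\ell+1}-\bar x_\ell\|\le\|s_\ell\|.\tag{3}$$

Algorithm 1 of [4] takes $s_\ell=\mu_\ell p_\ell$, where the direction is scaled so that $\zeta\|v_\ell\|\le\|p_\ell\|\le\|v_\ell\|$. The step size $\mu_\ell$ either equals $\mu$ or is found by backtracking from $\mu$. For parameters $\Delta\in(0,1)$ and $\rho>0$, the algorithm enforces the angle and descent conditions
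$$\langle s_\ell,v_\ell\rangle\le-\Delta\|s_\ell\|\|v_\ell\|,\tag{4}$$
$$\langle s_\ell,w_\ell\rangle\le-\rho\|s_\ell\|^2.\tag{5}$$
Every sequence it generates is therefore an $M$-run. Its fixed-step version requires $\mu\le\Delta/(L+\rho)$, which implies $M<1$.

Our lower bounds hold for all $M$-runs. Our upper bounds use **safeguarded runs**: $M$-runs with $s_0=-\mu v_0$ that satisfy $\|s_\ell\|=\mu\|v_\ell\|$, (4) and (5) at every iteration. If the directions $p_\ell=s_\ell/\mu$ of such a run are supplied to the line-search algorithm of [4], then it leaves them unchanged for every $\zeta$ and never backtracks. The normalizations $\mu\le1$ and $\rho<1$ in [4] can be met by rescaling $E$ and decreasing $\rho$.

### 3.2 Halving times

The reference method is EG:
$$z_{k+1}:=z_k-\alpha E\bigl(z_k-\alpha E(z_k)\bigr),\qquad \alpha:=1/(2L).$$
Let $T(E)$ be the least $T$ such that $D(z_T)\le D(z_0)/2$ for all $z_0$. Let $N_M(E)$ be the least $N$ such that, from every $x_0$, some $M$-run reaches a point with $D\le D(x_0)/2$ within $N$ iterations. Both numbers lie in $\{1,2,\dots\}\cup\{\infty\}$. Since the run may depend on $E$ and $x_0$, a lower bound on $N_M(E)$ applies to every rule for choosing directions.

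Fix $B\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 4, depend only on $B$ in Section 5, and depend only on $B$ and $\Delta$ in Section 6.

## 4 Lower bounds for monotone operators

### 4.1 Auxiliary results

Let $S_t$ be the flow of $\dot y=-E(y)$. It is nonexpansive and fixes $X^*$ pointwise, and both $\|E(S_ty)\|$ and $D(S_ty)$ are nonincreasing in $t$ [2].

**Lemma 1 (Comparison with the flow).** *For every $y\in\mathbb R^n$, each $M$-run and each EG sequence satisfy*
$$\|x_{\ell+1}-S_{\lambda_\ell}y\|^2\le\|x_\ell-y\|^2+\|E(y)\|^2\|s_\ell\|^2/\|w_\ell\|^2,\tag{6}$$
$$\|z_{k+1}-S_\alpha y\|^2\le\|z_k-y\|^2+\tfrac43\alpha^2\|E(y)\|^2.\tag{7}$$
*They also satisfy the usual Fejér inequalities*
$$D(x_{\ell+1})^2\le D(x_\ell)^2-\lambda_\ell^2\|w_\ell\|^2,\qquad D(z_{k+1})^2\le D(z_k)^2-\tfrac34\alpha^2\|E(z_k)\|^2.\tag{8}$$

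*Proof.* Let $x,s$ be arbitrary, and put $w=E(x+s)$ and $u(t)=E(S_ty)$. Monotonicity at the points $x+s$ and $S_ty$ gives
$$\frac{d}{dt}\|x-tw-S_ty\|^2=-2\langle w-u(t),x-tw-S_ty\rangle\le2\langle w-u(t),s+tw\rangle .$$
Suppose that $\lambda>0$ and $\|s+\lambda w\|\le\|s\|$. By convexity, $\|s+tw\|\le\|s\|$ on $[0,\lambda]$. Integration yields
$$\|x-\lambda w-S_\lambda y\|^2\le\|x-y\|^2+\bigl(\|s+\lambda w\|^2-\|s\|^2\bigr)+2\lambda\|E(y)\|\|s\|.$$
For the step (1), the bracket equals $-\lambda^2\|w\|^2$, and maximizing over $\lambda$ gives (6).

For EG, take $s=-\alpha E(x)$ and $\lambda=\alpha$. Then $\|s+\lambda w\|\le\|s\|/2$, so the bracket is at most $-\frac34\|s\|^2$. Maximizing over $\|s\|$ gives (7).

To obtain (8), let $y$ be the solution nearest to $x$, so that the last term vanishes. ∎

### 4.2 The lower bounds

**Theorem 1.** *Let $z_0,\dots,z_T$, with $T\ge1$, be EG iterates such that $D(z_T)>D(z_0)/2$. Then one of them, $y$, has the following property. If an $M$-run with $x_0=y$ satisfies $D(x_N)\le D(y)/2$, then:*

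*(i) $N\ge2^{-11}(1-M)^2T$ if $M<1$;*

*(ii) $N\ge c\log^2T$ if $M=1$;*

*(iii) $N\ge c\log T/\log(1+M)$ if $M>1$;*

*(iv) $N\ge2^{-11}(1+L/\rho)^{-2}T$ for any $M$, if the run satisfies (5).*

*Proof.* By scaling, assume $L=1$ and $D(z_0)=1$. Since $N\ge1$, we may assume $T\ge512$. Put $b=\lfloor T/512\rfloor\ge T/1024$ and $\varepsilon=(48b)^{-1/2}$.

**Choice of $y$.** Divide the first $512b$ iterations into $256$ blocks of length $2b$. On some block, $D$ decreases by at most $1/512$, and hence $D^2$ decreases by at most $1/256$. By (8), the first half of that block contains a point $y=z_j$ with $\|E(y)\|\le\varepsilon$. Repeated use of (7) gives $\|z_{j+b}-S_{b/2}y\|^2\le b\varepsilon^2/3=1/144$. Therefore
$$D(S_ty)\ge D(y)-\tfrac1{512}-\tfrac1{12}\ge D(y)-\tfrac18\qquad(0\le t\le b/2).\tag{9}$$
Since $D(y)>1/2$, halving requires $D$ to decrease by more than $1/4$.

**(i) and (iv).** In both cases $\|s_\ell\|\le\Lambda\|w_\ell\|$. In (i) we take $\Lambda=M/(1-M)$, using (2) and $\|w_\ell\|\ge\|v_\ell\|-\|s_\ell\|$. In (iv) we take $\Lambda=1/\rho$. It follows that $\lambda_\ell\le\Lambda$.

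Suppose that $N\le b/(2(1+\Lambda)^2)$. Then $t:=\sum_{\ell<N}\lambda_\ell\le b/2$, and (6) gives
$$\|x_N-S_ty\|^2\le N\Lambda^2\varepsilon^2\le1/96.$$
By (9), $D(x_N)\ge D(y)-1/4$, a contradiction. This proves (i) and (iv).

**(ii).** For $\eta\ge\varepsilon$, the closed set $K_\eta=\{x:\|E(x)\|\le\eta\}$ contains $y$ and is invariant under the flow. Put $r_\ell=\eta+\operatorname{dist}(x_\ell,K_\eta)$. Then $r_0=\eta$ and $\|s_\ell\|\le\|v_\ell\|\le r_\ell$.

Let $q_\ell(\eta)=\eta^2/\|w_\ell\|^2$ if $\eta<\|w_\ell\|$, and $q_\ell(\eta)=0$ otherwise. In the first case, apply (6) to a point of $K_\eta$ nearest to $x_\ell$. In the second, $\bar x_\ell\in K_\eta$ and we apply (3). Either way,
$$r_{\ell+1}\le e^{q_\ell(\eta)/2}r_\ell+\eta .$$
Put $H=\log(1/\varepsilon)$. We have $\int_0^\infty q_\ell(\eta)\,d\eta/\eta=1/2$, while $[\varepsilon,\sqrt\varepsilon]$ has measure $H/2$ for $d\eta/\eta$. So some $\eta$ in this interval satisfies $\sum_{\ell<N}q_\ell(\eta)\le N/H$. For this $\eta$,
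$$\tfrac14\le\|x_N-x_0\|\le\sum_{\ell<N}r_\ell\le N^2e^{-H/2+N/(2H)} .$$
For large $H$ this forces $N>H^2/2$. Bounded values of $T$ are covered by $N\ge1$.

**(iii).** By (2) and (3), $\|v_{\ell+1}\|\le(1+M)\|v_\ell\|$. Summing the step lengths gives
$$\tfrac14\le\|x_N-x_0\|\le\varepsilon\bigl((1+M)^N-1\bigr),$$
which implies the claim. ∎

Part (iv) shows that, under (5), an unbounded gain over EG requires $\rho/L\to0$. Some smallness condition on $\rho$ is therefore necessary in Section 6.

## 5 The sharp lower bound for affine operators

Let $E(x)=A(x-x^*)$ be monotone. Normalize $x^*=0$ and $L=1$, so that $\|A\|\le1$.

Monotonicity implies $\ker A=\ker A^\top$. Orthogonal projection onto the range of $A$ therefore maps $M$-runs and EG sequences to those of the restricted operator, and it preserves $D$. We may thus assume that $A$ is nonsingular.

### 5.1 Auxiliary results

Define $K\in[1,\infty)$ by
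$$\frac1K:=\min\bigl\{\|(A-i\omega I)\varphi\|+\omega^2:\ \omega\in\mathbb R,\ \varphi\in\mathbb C^n,\ \|\varphi\|=1\bigr\}.\tag{10}$$
The choice $\omega=0$ shows that $\|A^{-1}\|\le K$. The next lemma is a discrete version of the argument in [11].

**Lemma 2.** $T(E)\le CK$.

*Proof.* The EG matrix is $Q=I-\frac12A+\frac14A^2$. By (8), applied to real and imaginary parts, $\|Qx\|^2\le\|x\|^2-\frac3{16}\|Ax\|^2$ on $\mathbb C^n$.

Let $\chi\in\mathbb C$ with $|\chi|=1$, let $\|\varphi\|=1$, and put $\delta=\|(Q-\chi I)\varphi\|\le2$. Then $1-\|Q\varphi\|^2\le2\delta$, so $\|A\varphi\|\le C\sqrt\delta$. With $\nu=2(1-\chi)$, we have
$$\|(I-A/2)A\varphi-\nu\varphi\|=2\delta .$$
Hence $|\nu|\le C\sqrt\delta$. Applying $A$ to the vector inside the norm and using $\|(I-A/2)^{-1}\|\le2$ gives $\|A^2\varphi\|\le C\delta$. Thus $\|A\varphi-\nu\varphi\|\le C\delta$. Moreover, $\operatorname{Re}\nu=|\nu|^2/4\le C\delta$. Taking $\omega=\operatorname{Im}\nu$ in (10) yields $1/K\le C\delta$.

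We have shown that $\|(Q-\chi I)^{-1}\|\le CK$ on the unit circle. By Parseval's identity, every finitely supported sequence $(y_k)_{k\in\mathbb Z}$ satisfies
$$\sum_k\|y_k\|^2\le CK^2\sum_k\|y_{k+1}-Qy_k\|^2 .$$
Take $y_k=\min\{k,2j-k\}\,Q^kx$ for $0\le k\le2j$, and $y_k=0$ otherwise. Since $\|Q\|\le1$, we obtain
$$\tfrac13j^3\|Q^{2j}x\|^2\le CK^2j\|x\|^2.$$
Hence $\|Q^{2j}\|\le CK/j$, which proves the claim. ∎

Fix a minimizer $(\omega,\varphi)$ in (10). After replacing $\varphi$ by $i\varphi$ if necessary, $\|\operatorname{Im}\varphi\|^2\le1/2$. Put $\varepsilon=|\omega|+1/K$. Then
$$\|A\varphi\|\le\varepsilon,\qquad \omega^2\le1/K,\qquad \varepsilon\le2/\sqrt K .$$
The resolvents $J_t=(I+tA)^{-1}$ are real, commute, and satisfy $\|J_t\|\le1$ and $\|tAJ_t\|\le1$.

The next lemma bounds the residual from below near slow proximal trajectories. It will control $\lambda_\ell$ when $M\ge1$, where the bound $M/(1-M)$ is unavailable.

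**Lemma 3.** *Let $y=J_{t_1}\cdots J_{t_k}\operatorname{Re}\varphi$, where $t_j>0$ and*
$$\sum_j\bigl(t_j^2\omega^2/2+t_j/K\bigr)\le1/8.\tag{11}$$
*Then $\|y\|\ge0.51$. Moreover, $\|Ax\|\ge\varepsilon/1200$ whenever $\|x-y\|\le1/8$.*

*Proof.* Put $h=(A-i\omega I)\varphi$, so that $\|h\|\le1/K$. Then
$$J_t\varphi=(\varphi-tJ_th)/(1+it\omega).\tag{12}$$
For any matrix $P$ with $\|P\|\le1$, this gives $\|PJ_t\varphi\|\ge\|P\varphi\|-t^2\omega^2/2-t/K$. By induction, $P=J_{t_1}\cdots J_{t_k}$ satisfies $\|P\varphi\|\ge7/8$. Since $P$ is real,
$$\|y\|^2=\|P\varphi\|^2-\|P\operatorname{Im}\varphi\|^2\ge17/64>0.51^2 .$$

Now take $t=150/\varepsilon$. We claim that $\|J_t\varphi\|\le1/8$. If $|\omega|\ge16/K$, then $|\omega|\ge16\varepsilon/17$, and (12) gives
$$\|J_t\varphi\|\le\frac1{t|\omega|}+\frac1{K|\omega|}\le\frac18 .$$
Otherwise $\varepsilon<17/K$, and $\|J_t\varphi\|\le K\|AJ_t\varphi\|\le K/t\le1/8$.

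By commutativity, $\|J_ty\|\le1/8$. If $\|x-y\|\le1/8$, then $\|J_tx\|\le1/4$. The identity $x=J_tx+tJ_tAx$ now gives
$$\tfrac38\le\|x\|\le\tfrac14+t\|Ax\|,$$
so $\|Ax\|\ge1/(8t)=\varepsilon/1200$. ∎

### 5.2 The lower bound

When $M$ is close to $1$, the trial residual can be much smaller than $v_\ell$ only if $A$ nearly preserves the length of $s_\ell$. Such a displacement is nearly orthogonal to the slow motion. The following proof quantifies this.

**Theorem 2.** *For every affine monotone $L$-Lipschitz operator $E\not\equiv0$ with $X^*\ne\emptyset$, and every $M\in[1/B,B]$,*
$$N_M(E)\ge c\,\Psi(M,T(E)).$$

*Proof.* By Lemma 2, it suffices to prove $N_M(E)\ge c\Psi(M,K)$. Let $\beta>0$ be a small constant, depending only on $B$, to be fixed in Step 2. Since $N_M(E)\ge1$, we may assume $\beta\sqrt K\ge2$.

**Step 1: A comparison sequence.** Put $\tau=1/(32\varepsilon)$ and consider any $M$-run from $x_0=J_\tau\operatorname{Re}\varphi$. Define
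$$y_0=x_0,\qquad y_{\ell+1}=J_{\lambda_\ell}y_\ell,\qquad u_\ell=Ay_{\ell+1}.$$
Then $y_{\ell+1}=y_\ell-\lambda_\ell u_\ell$. The resolvent bounds give
$$\|Ay_\ell\|\le\varepsilon,\qquad\|A^2y_\ell\|\le\varepsilon/\tau=32\varepsilon^2.\tag{13}$$
Omit the index $\ell$ from $s,v,w,u,\lambda$. Monotonicity gives $\langle w-u,\bar x_\ell-y_{\ell+1}\rangle\ge0$. Together with $\langle w,s+\lambda w\rangle=0$, this yields
$$
\begin{aligned}
\|x_{\ell+1}-y_{\ell+1}\|^2-\|x_\ell-y_\ell\|^2
&=-\lambda^2\|w-u\|^2-2\lambda\langle w-u,x_{\ell+1}-y_{\ell+1}\rangle\\
&\le-\lambda^2\|w-u\|^2+2\lambda\langle w-u,s+\lambda w\rangle\\
&=-\lambda^2\|w\|^2-\lambda^2\|u\|^2-2\lambda\langle u,s\rangle .
\end{aligned}
$$
Define $U_\ell\ge1$ by
$$\varepsilon^2U_\ell^2=\varepsilon^2+\|x_\ell-y_\ell\|^2+\tfrac12\sum_{j<\ell}\lambda_j^2\|w_j\|^2 .$$
Then $U_0=1$, and $\|v_\ell\|\le\varepsilon+\|x_\ell-y_\ell\|\le\sqrt2\,\varepsilon U_\ell$. Maximizing $-\frac12\lambda^2\|w\|^2-2\lambda\langle u,s\rangle$ over $\lambda$ gives
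$$\varepsilon^2\bigl(U_{\ell+1}^2-U_\ell^2\bigr)\le2\langle u,s\rangle^2/\|w\|^2 .\tag{14}$$

**Step 2: The trial residuals stay away from zero.** Suppose that $k\le K$ and
$$U_\ell\le\beta\sqrt K\qquad(0\le\ell\le k).\tag{15}$$
We show by induction on $\ell\le k$ that
$$\|x_\ell\|>1/2,\qquad\|s_\ell\|\le1,\qquad\|w_\ell\|\ge\varepsilon/1200 .\tag{16}$$
Assume (16) at all earlier indices. Then (15) gives $\sum_{j<\ell}\lambda_j^2\le2(1200\beta)^2K$. By the Cauchy–Schwarz inequality and $\omega^2\le1/K$,
$$\sum_{j<\ell}\bigl(\lambda_j^2\omega^2/2+\lambda_j/K\bigr)\le(1200\beta)^2+1200\sqrt2\,\beta\le\tfrac1{16}$$
for small $\beta$. Also $\tau^2\omega^2/2+\tau/K\le1/16$. Thus (11) holds, and Lemma 3 applies to $y_\ell$.

Since $\varepsilon U_\ell\le2\beta$, we have $\|x_\ell-y_\ell\|\le2\beta$ and $\|s_\ell\|\le3B\beta$. Choose $\beta$ so that also $(2+3B)\beta<0.01$. Then $\|\bar x_\ell-y_\ell\|\le1/8$, and Lemma 3 gives (16).

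**Step 3: A scalar recursion.** Still assume (15), and let $\ell\le k$. Write
$$\langle u,s\rangle=\langle u,(I-A^\top A)s\rangle+\langle Au,As\rangle.$$
Since $0\preceq I-A^\top A\preceq I$, the Cauchy–Schwarz inequality and (13) give
$$|\langle u,s\rangle|\le\varepsilon\bigl(\|s\|^2-\|As\|^2\bigr)^{1/2}+32\varepsilon^2\|s\| .$$
By (16), the last term is at most $C\varepsilon\|w\|$. Put $\xi=\|v\|/\|w\|$. From $As=w-v$ and (2),
$$0\le\|s\|^2-\|As\|^2\le M^2\|v\|^2-(\|v\|-\|w\|)^2=\|w\|^2\bigl((M^2-1)\xi^2+2\xi-1\bigr).$$
Substituting in (14), and using (16) to bound $\xi$, we obtain
$$U_{\ell+1}^2\le U_\ell^2+C\bigl((M^2-1)\xi^2+2\xi\bigr),\qquad \xi\le CU_\ell .\tag{17}$$

**Step 4: Closing the induction.** Condition (15) holds for $k=0$. Assume it for $k$, and suppose that $j:=k+1\le c_0\Psi(M,K)$ for a small constant $c_0\le1/2$. Then $j\le K$. We show that $U_j\le\beta\sqrt K$.

Let $M\le1$. Then (17) gives $U_{\ell+1}\le U_\ell+C$, so $U_j\le1+Cj$. If $M<1$, the bracket in (17) is at most $1/(1-M)$, so also $U_j^2\le1+Cj/(1-M)$. By the definition of $\Psi$, either $j\le2c_0\sqrt K$ or $j\le2c_0(1-M)K$. In both cases, for small $c_0$,
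$$U_j\le1+C\sqrt{c_0K}\le\beta\sqrt K.$$

Let $M=1+\delta>1$. Then (17) gives $U_{\ell+1}\le U_\ell+C(1+\delta U_\ell)$. Consequently, if $Cc_0\le1$,
$$1+\delta U_j\le e^{C\delta j}\le(1+\delta\sqrt K)^{Cc_0}\le1+Cc_0\,\delta\sqrt K .$$
Again $U_j\le\beta\sqrt K$ for small $c_0$.

Thus (15) holds for all $k\le c_0\Psi(M,K)$. By (16), $\|x_k\|>1/2\ge\|x_0\|/2$ for all these $k$. ∎

## 6 Acceleration by two additional variables

The bound $\|s_\ell\|\le\mu\|v_\ell\|$ allows long displacements only when the residual is large. We append a well-conditioned block and deliberately increase its residual. The trial point nearly solves that block, so the normal of the hyperplane lies mostly in the original variables.

Let $M\in[1/B,B]$, $\mu=M/L$ and $\Delta\in(0,1)$. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$\theta=\min\Bigl\{\tfrac1{10},\tfrac1B,\sqrt{\tfrac{1-\Delta}{50}}\Bigr\},\qquad \delta_0=\frac{\theta^2}6,\qquad m=\min\{M,1+\delta_0\},\qquad a=me^{i\theta}.$$

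### 6.1 The construction

**Theorem 3.** *Let $F:\mathbb R^k\to\mathbb R^k$, $F\not\equiv0$, be monotone and $(\theta/\mu)$-Lipschitz, with nonempty zero set $Z^*$. Suppose that, for some $\vartheta>0$,*
$$\|F(z)\|\ge\vartheta\operatorname{dist}(z,Z^*)\qquad\text{for all }z.$$
*Put $\kappa=L/\vartheta$, and consider the monotone $L$-Lipschitz operator*
$$E(z,g)=\bigl(F(z),\,ag/\mu\bigr),\qquad(z,g)\in\mathbb R^k\times\mathbb C .$$
*If $0<\rho\le\mu\vartheta^2/1024$, then from every $x_0\notin X^*$ some safeguarded run halves $D$ within $C\Psi(M,\kappa^2)$ iterations.*

Any Lipschitz constant $L_0$ of $F$ can be accommodated by choosing $\mu=\theta/L_0$ and $L=M/\mu$. Then $\kappa$ is within a constant factor of $L_0/\vartheta$.

*Proof.* Replace $E$ by $\mu E$ and $\rho$ by $\mu\rho$. Then $\mu=1$, and $F$ is $\theta$-Lipschitz with error-bound modulus $\omega=M/\kappa\le\theta$. Also $\rho\le\omega^2/1024\le\delta_0$. It suffices to prove the bound $C\Psi(M,\omega^{-2})$.

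Put $R=D(x_0)$. At an iterate $x=(z,g)$ with $R/2<D(x)\le R$, write
$$f=\|F(z)\|,\qquad G=|g|,\qquad d=\operatorname{dist}(z,Z^*).$$
Then $\|v\|^2=f^2+m^2G^2$ and $D(x)^2=d^2+G^2$.

**Step 1: Plain steps.** A plain step uses $s=-v$. Since $m\cos\theta\le(1+\delta_0)(1-2\delta_0)\le1-\delta_0$, it satisfies
$$\langle v,w\rangle\ge(1-\theta)f^2+(1-m\cos\theta)m^2G^2\ge\delta_0\|v\|^2,\qquad\|w\|\le3\|v\|.$$
Hence (4) and (5) hold, and by (8) the next iterate $x_+$ satisfies
$$D(x_+)^2\le D(x)^2-\delta_0^2\|v\|^2/9 .\tag{18}$$
We have $\|v\|\ge\omega D(x)$, so $C\omega^{-2}$ plain steps halve $D$. This proves the theorem when $M<1-\delta_0$.

From now on $|m-1|\le\delta_0$, and hence $|m^2-1|\le\theta^2/2$. Define
$$\varepsilon_0=\frac{\omega R}8,\qquad\Gamma=\min\Bigl\{\frac R4,\ \frac{\theta^2\varepsilon_0}{2(1-m^2)}\Bigr\},$$
omitting the second entry if $m\ge1$. We take a plain step in the first two iterations and whenever $G>\Gamma$. Otherwise we take the *amplifying step* defined next. In that case $G\le R/4\le d$.

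**Step 2: Definition of the amplifying step.** For $t\ge0$, put
$$y=(I+tF)^{-1}z,\qquad u=F(y),\qquad\varepsilon=\|u\|,\qquad r=t\varepsilon=\|z-y\| .$$
These quantities are continuous in $t$, and monotonicity gives $\varepsilon\le f$ and $r\le d$. Let $\hat g=g/G$, with $\hat g=1$ if $g=0$, and set
$$\eta=i\theta\varepsilon\hat g,\qquad q=g-\eta/a,\qquad s=-(tu,q).$$
The trial point is $(y,\eta/a)$, so $w=(u,\eta)$. With $\sigma=\sin\theta/m\in[\theta/2,2\theta]$, direct calculation gives
$$|q|^2=G^2-2\theta\sigma\varepsilon G+\theta^2\varepsilon^2/m^2,\qquad\langle q,\eta\rangle=-\theta^2\varepsilon^2\cos\theta/m .\tag{19}$$
Thus $\|s\|=\|v\|$ exactly when
$$r^2=W(t):=f^2-\theta^2\varepsilon^2/m^2+2\theta\sigma\varepsilon G+(m^2-1)G^2 .\tag{20}$$

Since $\varepsilon\le f\le\theta d$ and $G\le d$, we have $W(t)\le d^2/4$ for all $t$. Put $\delta=\max\{m-1,0\}$. Whenever $\varepsilon\ge\varepsilon_0$, the condition $G\le\Gamma$ gives $(1-m^2)G^2\le\theta\sigma\varepsilon G$, and therefore
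$$W(t)\ge f^2/2+\theta^2\varepsilon G/2+\delta G^2 .\tag{21}$$

At $t=0$ we have $\varepsilon=f\ge\omega d\ge\varepsilon_0$, so $W(0)>0=r^2$. As $t\to\infty$, we have $\varepsilon\le d/t\to0$. The error bound then gives $\operatorname{dist}(y,Z^*)\to0$, and so $r\to d$. By continuity, (20) has a solution $t>0$. We fix one.

For this $t$ we have $r\le d/2$, and hence $\varepsilon\ge\omega(d-r)\ge\varepsilon_0$. Thus (21) is a lower bound for $r^2$. In particular, $t=r/\varepsilon\ge1/\sqrt2$.

**Step 3: The amplifying step passes both tests.** By (19),
$$\lambda=\frac{t-\theta^2\cos\theta/m}{1+\theta^2}\ge\frac t2 .\tag{22}$$
Since $\|s\|=\|v\|\le2R$, it follows that
$$-\langle s,w\rangle=\lambda\|w\|^2\ge\varepsilon_0^2/4\ge\omega^2\|s\|^2/1024 .$$
This proves (5).

For the angle, (20) gives $|r-f|^2\le|r^2-f^2|\le2\theta^2(f+G)^2$. Also $|f-\varepsilon|\le\|F(z)-u\|\le\theta r$. Therefore
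$$\|F(z)-tu\|\le\|F(z)-u\|+|\varepsilon-r|\le2\theta r+2\theta(f+G),$$
$$|ag-q|\le|a-1|G+\theta\varepsilon/m\le2\theta(f+G).$$
Using $r\le\|v\|$ and $f+G\le2\|v\|$, we obtain $\|v+s\|\le10\theta\|v\|$. Since $\|s\|=\|v\|$,
$$\langle s,v\rangle=\tfrac12\|v+s\|^2-\|v\|^2\le-(1-50\theta^2)\|v\|^2.$$
This proves (4).

**Step 4: Growth of the appended block.** The new component is $g_+=g-\lambda\eta$, and $\eta\perp g$. By (21) and (22),
$$G_+^2\ge G^2+\frac{\theta^2r^2}4\ge G^2+\frac{\theta^2}4\Bigl(\frac{\varepsilon_0^2}2+\frac{\theta^2\varepsilon_0G}2+\delta G^2\Bigr).$$
With $c_1=\theta^4/16$, a comparison of squares gives
$$G_+\ge G+c_1(\varepsilon_0+\delta G).\tag{23}$$

**Step 5: Counting the iterations.** The distance $D$ never increases. Apart from the first two, each plain step has $\|v\|\ge\Gamma/2$. By (18), there are at most $C(R/\Gamma)^2$ plain steps. Every maximal stretch of amplifying steps follows a plain step, and each step in the stretch starts with $G\le\Gamma$.

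Let $M\le1$. Then $m=M$ and $\Gamma\ge\varepsilon_0$. By (23), a stretch has at most $C\Gamma/\varepsilon_0$ steps. The total number of iterations is at most
$$C\,\frac R{\varepsilon_0}\cdot\frac R\Gamma\le\frac C\omega\Bigl(1+\frac{1-M}\omega\Bigr)=C\Psi(M,\omega^{-2}).$$

Let $M>1$. Then $\Gamma=R/4$, so there are at most $C$ plain steps. By (23), each amplifying step multiplies $\varepsilon_0+\delta G$ by at least $1+c_1\delta$. A stretch therefore has at most
$$1+C\delta^{-1}\log(1+2\delta/\omega)$$
steps. Since $\delta=\min\{M-1,\delta_0\}$, $M\le B$ and $\omega\le1$, this is at most $C\Psi(M,\omega^{-2})$. ∎

### 6.2 Optimal iteration complexity

**Corollary 1 (The threshold).** *For all $M\in[1/B,B]$ and all integers $T\ge2$,*
$$c\,\Psi(M,T)\le\inf\bigl\{N_M(E):E\text{ affine},\ T(E)\ge T\bigr\}\le C\,\Psi(M,T),$$
*where $E$ ranges over nonzero monotone $L$-Lipschitz operators with a solution, in all dimensions. For every $\Delta\in(0,1)$ and $0<\rho\le cL/T$, the upper bound is attained by safeguarded runs on a convex–concave quadratic game in four variables.*

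*If nonlinear operators are also allowed and $M$ is fixed, the infimum has order $T$ for $M<1$ and order $\log T$ for $M>1$. For $M=1$, it lies between $c\log^2T$ and $C\sqrt T$.*

*Proof.* The lower bounds follow from Theorem 2, and from Theorem 1 with $T-1$ in place of $T$.

For the upper bounds, take $\kappa=\max\{\sqrt T,B/\theta\}$, $\vartheta=L/\kappa$ and $F(z)=i\vartheta z$ on $\mathbb C$. Theorem 3 applies, and $\kappa^2\le CT$.

From a point $(z,0)$, each EG step multiplies $D^2$ by $1-\alpha^2\vartheta^2+\alpha^4\vartheta^4\ge1-1/(4\kappa^2)$. By Bernoulli's inequality, $T(E)\ge3\kappa^2\ge T$.

Finally, write $z=z'+iz''$ and $g=g'+ig''$. Then $E$ is the saddle operator of
$$\Phi=-\vartheta z'z''+\frac m\mu\Bigl(\frac{\cos\theta}2\bigl(g'^2-g''^2\bigr)-\sin\theta\,g'g''\Bigr),$$
which is convex in $(z',g')$ and concave in $(z'',g'')$. ∎

**Remark 1 (Role of the directions).** In this game, a run whose displacements stay in the plane $g=0$ and which starts there satisfies
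$$D(x_{\ell+1})^2=D(x_\ell)^2-\lambda_\ell^2\|w_\ell\|^2\ge(1-M^2/\kappa^2)D(x_\ell)^2.$$
It needs at least $3\kappa^2/(4M^2)$ iterations to halve $D$. The larger step size alone therefore gives no acceleration. From such starting points, the same holds for all directions in the span of the observed residuals, including those tested in [4].

If instead $z_0\ne0$ and $g_0\ne0$, the first two plain steps produce residuals $v_0,w_0,v_1,w_1$. These arise from $v_0$ through polynomials of degrees $0,1,2,3$ in the Jacobian, which has four distinct eigenvalues. They therefore span $\mathbb R^4$. So, from almost every starting point, the accelerating directions lie in the span of the observed residuals.

## 7 Conclusion

The gain available from search directions in the framework of [4] changes at the trial step size $1/L$. For fixed $M<1$, directions improve the worst-start halving time of EG by at most a constant factor, on every monotone Lipschitz operator. For fixed $M>1$, they can reduce it from $T$ to order $\log T$ on suitable games when $\rho/L$ is small enough, and no further. For affine operators, $\Psi$ describes the whole transition, with the value $\sqrt T$ in a window of width $T^{-1/2}$ around $M=1$.

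Two questions remain open. The first is the exact order for nonlinear operators at $M=1$. The second is whether one of the short recurrences in [4] produces this acceleration from typical starting points.
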